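# The Statistical Price of Tuning Multiple Regularization Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust least-squares designs for $K$ sources of uncertainty lead to regularized solutions with one parameter per source. We determine, up to absolute constants, the worst-case accuracy lost by choosing such parameters from the data. The signal is fixed and arbitrary, and the noise is white and Gaussian with known variance $\sigma^2$. The benchmark $R_*$ is the least mean-square error in the fitted signal over all fixed parameter values. For every data matrix with $n$ columns, an average of two regularized solutions comes within $O(\sigma^2K\log(en/K))$ of $R_*$. For all $2\le K\le n$, there are full-rank matrices on which no estimator improves this order, whereas $O(\sigma^2)$ is known to suffice for $K=1$. The excess error is also $O(\sigma^2K\log(e(K+R_*/\sigma^2)))$, whatever the size and conditioning of the matrix. The first bound extends to arbitrary quadratic penalties, and the second does not. With one parameter per source, Mallows' $C_p$ is asymptotically optimal over the whole parameter range whenever $R_*/\sigma^2$ grows faster than $K\log 2K$. The same holds for generalized cross validation if the ratio of columns to rows also tends to zero.**

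***Index Terms*—Cross validation, minimax regret, modeling errors, multiparameter regularization, oracle inequalities.**

## I. Introduction

Measurements are often superpositions of components that call for different amounts of regularization. An antenna array receives strong and weak users, and an image contains smooth and textured layers. Sayed and Chandrasekaran [1] showed that one regularization parameter per component arises from a worst-case design against bounded data uncertainties (BDU). They compared their automatic choice of parameters with cross validation by simulation and left its statistical analysis open. Behind that comparison lies a basic question: how close can *any* automatic rule come to the best choice of $K$ parameters?

For one parameter, the answer is known. Li [4] proved the asymptotic optimality of Mallows' $C_p$ [2] and, under further conditions, of generalized cross validation (GCV) [3]. Kneip [5] gave bounds that do not depend on the dimension. Bellec and Yang [6] then showed that a convex combination of ridge estimates matches the best one on any grid, however fine, to within a constant multiple of the noise variance. These results rest on the fact that one-parameter smoothing matrices commute and are totally ordered.

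Both properties fail for two parameters. Multiparameter selection is nevertheless standard practice [7], [8], and several partial guarantees exist. They cover finite collections of smoothers [9], finite unions of ordered families [5], [6], and jointly diagonalizable families [10]. Split-sample selection has been analyzed under Lipschitz assumptions on bounded parameter ranges [11]. A direct reduction of the general problem to a finite one introduces the conditioning of the data and the size of the unknown signal.

The purpose of this paper is to treat the full parameter range with no assumption on either. We find the worst-case price of tuning for every $K\ge2$, and we extend the optimality theory of $C_p$ and GCV to several parameters.

Our arguments are geometric. We show that the smoothing matrices fall into few narrow intervals of the positive semidefinite order, and that the bias vectors lie on an algebraic variety of small degree. Three known ideas are also used. Bounding covering numbers by degrees is classical [14]. Our two-step estimator is a variant of the aggregation rules in [12] and [13]. Our lower bounds end in the familiar difficulty of locating one nonzero coordinate (cf. [19]); the new step is to hide that problem inside a model with only two sources.

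## II. Regularized Least Squares and the Tuning Problem

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants, and $f\lesssim g$ means $f\le Cg$.

### A. The Regularized Criterion

Let $A$ be a real $N\times n$ matrix and let $1\le K\le n$. Let $Q_1,\dots,Q_K\succeq0$ satisfy $A^TA+\sum_iQ_i\succ0$. For $\alpha\in(0,\infty)^K$, define

$$B_\alpha=A^TA+\sum_{i=1}^K\alpha_iQ_i,\qquad \hat x(\alpha)=B_\alpha^{-1}A^Tb,\qquad H_\alpha=AB_\alpha^{-1}A^T. \tag{1}$$

The fitted signal is $A\hat x(\alpha)=H_\alpha b$, and $0\preceq H_\alpha\preceq I$.

The case of main interest has $A=[A_1\ \cdots\ A_K]$, with $Q_i$ the projection onto the coordinates of the $i$th block. Then

$$H_\alpha=I-\Big(I+\sum_{i=1}^Kt_iA_iA_i^T\Big)^{-1},\qquad t_i=1/\alpha_i. \tag{2}$$

The BDU estimate minimizes the largest value of $\|(A+\delta A)x-b\|$ over $\|\delta A_i\|\le\eta_i$. Suppose $A$ has full column rank and $b$ lies outside its range $\mathcal R(A)$. By [1], this estimate equals $\hat x(\alpha)$ for a data-dependent $\alpha\in[0,\infty]^K$, where the values $0$ and $\infty$ are understood as limits.

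### B. The Tuning Problem

The measurements are

$$b=\mu+v,\qquad v\sim\mathcal N(0,\sigma^2I), \tag{3}$$

where $\sigma$ is known and $\mu\in\mathbb R^N$ is fixed and unknown. In particular, we may have $\mu=(A+\delta A)x$ for any fixed $x$ and any fixed perturbation $\delta A$.

Given a weighting matrix $W$ with $\|W\|\le1$, define the loss, the risk, and the benchmark by

$$L(\alpha)=\|W(H_\alpha b-\mu)\|^2,\qquad R(\alpha)=\mathbb E L(\alpha),\qquad R_*=\inf_\alpha R(\alpha).$$

Thus $R(\alpha)=\|W(I-H_\alpha)\mu\|^2+\sigma^2\|WH_\alpha\|_F^2$. The *regret* of an estimator $\hat\mu$ is $\mathbb E\|W(\hat\mu-\mu)\|^2-R_*$.

We distinguish two settings. In the *general setting*, the $Q_i$ and $W$ are arbitrary. In the *source-wise setting*, (2) holds and $W=I$. For $\rho\ge0$, put

$$P(\rho)=\begin{cases}K\log(en/K)&\text{(general)},\\ K\min\{\log(en/K),\ \log(e(K+\rho))\}&\text{(source-wise)}.\end{cases} \tag{4}$$

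This function is nondecreasing, concave, and at least $K$.

### C. The Estimator and Its Properties

Mallows' criterion is

$$C_p(\alpha)=\|W(b-H_\alpha b)\|^2+2\sigma^2\operatorname{tr}(WH_\alpha W^T).$$

First choose $\alpha'$ to minimize $C_p(\alpha)$. Then choose $\alpha''$ to minimize

$$C_p(\alpha)-\tfrac14\|W(H_\alpha-H_{\alpha'})b\|^2. \tag{5}$$

The estimate is

$$\bar x=\tfrac12\big[\hat x(\alpha')+\hat x(\alpha'')\big]. \tag{6}$$

Throughout, a minimizer means any measurable choice that comes within $\sigma^2$ of the infimum. We collect the main conclusions here before deriving them.

1) In both settings, the regret of $A\bar x$ is at most $C\sigma^2P(R_*/\sigma^2)$ for every $A$ and $\mu$ (Theorem 1).
2) For $2\le K\le n$, some full-rank source-wise model forces a regret of $c\sigma^2K\log(en/K)$ on every estimator (Theorem 2).
3) For general penalties and $K\ge2$, no bound in terms of $K$, $\sigma$, and $R_*$ alone is possible (Theorem 2).
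4) When $R_*/\sigma^2$ is large compared with $P(R_*/\sigma^2)$, the single choice $\alpha'$ nearly matches, with high probability, the best parameters chosen in hindsight. So does GCV when $W=I$ and $n/N$ is small (Theorem 4).

## III. Applications in Array Processing and Signal Separation

Consider $K$ users with nominal gain vectors $a_i$, observed over $T$ snapshots. Stacking the snapshots gives $A_i=I_T\otimes a_i$ and $n=KT$. The true gains may deviate from the nominal ones, differently in each snapshot, as long as they do not depend on the noise. Theorem 1 bounds the regret over the entire record by $C\sigma^2K\log(eT)$. The bound does not deteriorate when users are nearly collinear or have very different powers.

In signal separation and additive regression, each $A_i$ is a dictionary or the square root of a kernel matrix, and $n$ may far exceed $N$. The second term in (4) then gives a guarantee in which $n$ does not appear.

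Errors in the parameter vector are covered by the weighting. Suppose $A$ has full column rank, with smallest singular value $s_{\min}$, and take $W=s_{\min}A^\dagger$. With $x^\circ=A^\dagger\mu$, Theorem 1 gives

$$\mathbb E\|\bar x-x^\circ\|^2\le\inf_\alpha\mathbb E\|\hat x(\alpha)-x^\circ\|^2+\frac{C\sigma^2}{s_{\min}^2}K\log\frac{en}K.$$

Here $x^\circ=x+A^\dagger\delta A\,x$, which equals $x$ when the nominal model is exact.

Finally, under the conditions in Section II-A, every BDU estimate has loss at least $\inf_\alpha L(\alpha)$. Theorem 4 therefore compares $C_p$ and GCV with all BDU estimates at once, even when the levels $\eta_i$ are selected with knowledge of $\mu$. This comparison concerns the fitted signal, whereas the simulations in [1] measure errors in $x$.

## IV. Geometry of the Regularized Family

In all lemmas and proofs, we rescale so that $\sigma=1$.

### A. Brackets for the Smoothing Matrices

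A *bracket* is a set $\{H:H^-\preceq H\preceq H^+\}$ with $0\preceq H^-\preceq H^+\preceq I$. Its *width* is $\operatorname{tr}(H^+-H^-)$. The following fact replaces the total ordering available for one parameter.

*Lemma 1 (Brackets):* The matrices $H_\alpha$ are covered by at most $\binom{n+K}K$ brackets of width at most $K$.

*Proof:* Let $p_i(\alpha)=\alpha_i\operatorname{tr}(Q_iB_\alpha^{-1})\ge0$. Taking the trace of $B_\alpha B_\alpha^{-1}$ gives

$$\operatorname{tr}H_\alpha+\sum_ip_i(\alpha)=n. \tag{7}$$

Since $B_\alpha^{-1}$ is nonincreasing in each $\alpha_j$, so is $H_\alpha$. Likewise, $p_i$ is nonincreasing in $\alpha_j$ for $j\ne i$.

Divide the parameter space into cells according to the integers $m_i=\lfloor p_i(\alpha)\rfloor$. By (7), there are at most $\binom{n+K}K$ cells. Take a finite subset of one cell, and let $\alpha^\wedge$ and $\alpha^\vee$ be its coordinatewise minimum and maximum.

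For each $i$, some member $\alpha$ of the subset has $\alpha_i=\alpha_i^\wedge$. Its other coordinates are at least those of $\alpha^\wedge$, so $p_i(\alpha^\wedge)\ge p_i(\alpha)\ge m_i$. In the same way, $p_i(\alpha^\vee)\le m_i+1$. Hence every member satisfies

$$H_{\alpha^\vee}\preceq H_\alpha\preceq H_{\alpha^\wedge},\qquad\text{and}\qquad \operatorname{tr}(H_{\alpha^\wedge}-H_{\alpha^\vee})\le K.$$

Now let the finite subsets increase to a countable dense subset of the cell. The two endpoint matrices converge monotonically. By continuity, their limits bracket the whole cell. □

### B. Directions of the Bias

Brackets alone do not control the bias, because a small change in $H_\alpha$ may be multiplied by an arbitrarily large $\mu$. We use instead the fact that the normal equations are affine in $x$ and in $\alpha$ separately.

*Lemma 2 (Directions):* Fix a real matrix $\Gamma$, real vectors $f,a$, and $0<\delta\le1$. The unit vectors obtained by normalizing the nonzero vectors $\Gamma B_\alpha^{-1}f-a$ can be covered by at most

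$$\binom{n+K}K(3/\delta)^{2K+2}$$

balls of radius $\delta$.

*Proof:* See Appendix A. □

### C. Uniform Control of the Noise

For $m\ge K$, call a set $\mathcal F$ of symmetric matrices *$m$-simple* if it has the following properties.

- It is covered by at most $e^m$ brackets of width at most $K$.
- For all $W,\mu,a$ and $0<\delta\le1$, the normalized nonzero vectors $W(H\mu-a)$, $H\in\mathcal F$, are covered by at most $e^m(3/\delta)^{2K+2}$ balls of radius $\delta$.

By Lemmas 1 and 2, the family (1) is $m$-simple with $m=2K\log(en/K)$. A union of $M$ sets that are $m$-simple is $(m+\log M)$-simple.

Fix a vector $a$ and a matrix $0\preceq J\preceq I$. For a symmetric $H$, put $w=H\mu-a$ and $D=H-J$, and define

$$y=W(w+Dv),\qquad s^2=\|Ww\|^2+\|WD\|_F^2,\qquad \xi=(Wv)^Ty-\operatorname{tr}(WDW^T). \tag{8}$$

For fixed $H$, we have $\mathbb E\|y\|^2=s^2$ and $\mathbb E\xi=0$.

*Lemma 3 (Simple Families):* Let $\mathcal F$ be $m$-simple, let $z\ge0$, and put $q=m+z$. With probability at least $1-e^{-z}$, every $H\in\mathcal F$ satisfies

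$$\big|\|y\|-s\big|\lesssim\sqrt q,\qquad |\xi|\lesssim s\sqrt q+q. \tag{9}$$

*Proof:* See Appendix B. □

In the source-wise setting, a bound on the risk limits the number of strong directions of each source. This allows us to remove the dimension.

*Lemma 4 (Regularized Family):* In either setting, fix $a$, $J$, and $z\ge0$. With probability at least $1-e^{-z}$, (9) holds for every $H=H_\alpha$, with

$$q=q(\alpha)=P(R(\alpha))+z.$$

*Proof:* See Appendix C. □

## V. The Price of Tuning

### A. An Upper Bound

We extend $L$ and $C_p$ to arbitrary symmetric matrices $H$ by the same formulas. Expanding the square in $C_p$ gives

$$C_p(H)=\|Wv\|^2+L(H)-2\Xi(H), \tag{10}$$

where $\Xi(H)=(Wv)^TW(Hb-\mu)-\operatorname{tr}(WHW^T)$ is affine in $H$.

*Theorem 1 (Oracle Inequality):* Assume (3), in either setting. For each fixed $\alpha^\circ$ and $z\ge0$, with probability at least $1-e^{-z}$, the estimate (6) satisfies

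$$\|W(A\bar x-\mu)\|^2\le L(\alpha^\circ)+C\sigma^2\big[P(R(\alpha^\circ)/\sigma^2)+z\big]. \tag{11}$$

Consequently,

$$\mathbb E\|W(A\bar x-\mu)\|^2\le R_*+C\sigma^2P(R_*/\sigma^2). \tag{12}$$

*Proof:* Write $H^\circ=H_{\alpha^\circ}$ and $q^\circ=q(\alpha^\circ)$. Apply Lemma 4 with $J=H^\circ$ and $a=H^\circ\mu$. Then

$$y=W(H_\alpha-H^\circ)b,\qquad \xi=\Xi(H_\alpha)-\Xi(H^\circ).$$

Minkowski's inequality gives $\sqrt{R(\alpha)}\le\sqrt{R(\alpha^\circ)}+s$. Hence

$$K+R(\alpha)\le\big(K+R(\alpha^\circ)\big)\big(1+s/\sqrt K\big)^2,$$

and (4) yields $q(\alpha)\le q^\circ+2s\sqrt K$. Since $K\le q^\circ$, for every $0<\theta\le1$ we have

$$\sqrt{q(\alpha)}\le\theta s+2\sqrt{q^\circ}/\theta.$$

Take $\theta$ to be a sufficiently small absolute constant. The two parts of (9) then give $s\le2\|y\|+C\sqrt{q^\circ}$ and $|\xi|\le s^2/192+Cq^\circ$. Therefore, for all $\alpha$,

$$\Xi(H_\alpha)-\Xi(H^\circ)\le\tfrac1{24}\|W(H_\alpha-H^\circ)b\|^2+Cq^\circ. \tag{13}$$

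Let $H'=H_{\alpha'}$, $H''=H_{\alpha''}$, and $\bar H=(H'+H'')/2$. Put

$$d_1=\|W(H'-H^\circ)b\|,\qquad d_2=\|W(H''-H')b\|.$$

Comparing each of the two minimizers with $\alpha^\circ$, we obtain

$$C_p(H')\le C_p(H^\circ)+1,\qquad C_p(H'')\le C_p(H^\circ)+\tfrac14(d_2^2-d_1^2)+1.$$

The parallelogram identity then gives

$$C_p(\bar H)=\tfrac12\big[C_p(H')+C_p(H'')\big]-\tfrac14d_2^2\le C_p(H^\circ)+1-\tfrac18(d_1^2+d_2^2).$$

Since $\Xi$ is affine, (10) and (13) imply

$$L(\bar H)-L(H^\circ)\le1-\frac{d_1^2+d_2^2}8+\frac{d_1^2+(d_1+d_2)^2}{24}+Cq^\circ\lesssim q^\circ.$$

This is (11). Integrating the tail bound and taking the infimum over $\alpha^\circ$ proves (12). □

### B. A Matching Lower Bound

*Theorem 2 (Unavoidable Regret):* Assume (3), with $W=I$ and $2\le K\le n\le N$.

I) There is a source-wise model, with $A$ of full column rank, in which every estimator $\hat\mu(b)$ satisfies
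$$\mathbb E\|\hat\mu-\mu\|^2\ge R_*+c\sigma^2K\log(en/K)$$
for some $\mu\in\mathcal R(A)$.

II) If $n\ge8K$, there is a model with orthonormal columns and diagonal penalties $Q_i$ in which every estimator satisfies
$$R_*\le K\sigma^2\qquad\text{and}\qquad\mathbb E\|\hat\mu-\mu\|^2\ge\frac{\sigma^2K}{24}\log\frac nK$$
for some $\mu\in\mathcal R(A)$.

*Proof:* We first recall the cost of locating a spike. Let $e_1,\dots,e_m$ be orthonormal, with $m\ge16$, and let $\lambda^2=\log m$. Suppose $\lambda e_k$ is observed in unit white noise, with $k$ uniform. The mutual information is at most $\lambda^2/2$, so by Fano's inequality every rule misidentifies $k$ with probability at least $1/4$. The candidates are $\sqrt2\lambda$ apart. The Bayes mean-square error is therefore at least

$$\tfrac18\log m. \tag{14}$$

*A model with two sources.* Let $u_1,e_1,\dots,u_m,e_m$ be orthonormal. For $M>1$ and $\theta>0$, give the two sources the columns

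$$M^{-j}u_j\qquad\text{and}\qquad M^j(u_j+\theta e_j),\qquad 1\le j\le m,$$

respectively. These $2m$ columns are linearly independent.

For $1\le k\le m$, take $t_1=M^{2k+1}$ and $t_2=M^{1-2k}$ in (2). On the plane spanned by $u_j$ and $e_j$, the matrix $\sum_it_iA_iA_i^T$ equals

$$M^{2(k-j)+1}u_ju_j^T+M^{2(j-k)+1}(u_j+\theta e_j)(u_j+\theta e_j)^T.$$

As $M\to\infty$, the smoother on this plane tends to the projection onto $u_j$ if $j<k$, to the identity if $j=k$, and to the projection onto $u_j+\theta e_j$ if $j>k$. Letting $\theta\to0$ afterwards, we approximate all $m$ projections

$$\Pi_k=\sum_ju_ju_j^T+e_ke_k^T$$

as closely as we wish within a single model.

Draw $\mu=\sum_jg_ju_j+\lambda e_k$, with $g_j\sim\mathcal N(0,m)$ and $k$ uniform, all independent. The projection $\Pi_k$ fixes $\mu$ and has risk $m+1$. By independence and (14), every estimator has average risk at least

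$$\frac{m^2}{m+1}+\frac{\log m}8\ge m-1+\frac{\log m}8.$$

*Part I.* Suppose first that $n/K$ exceeds a large absolute constant. Take $\ell=\lfloor K/2\rfloor$ orthogonal copies of this model, with independent priors and $m=\lfloor(n-1)/(2\ell)\rfloor$. Assign the remaining columns to source $K$. Make them arbitrarily small positive multiples of new orthonormal vectors, along which $\mu$ vanishes.

Only finitely many parameter vectors are involved, and the prior has a finite second moment. We can thus choose the model so that the average of $R_*$ is at most $\ell(m+1)+1$. The average regret of every estimator is then at least

$$\ell\big(\tfrac18\log m-2\big)-1\ge cK\log(en/K).$$

If $n/K$ is bounded by that constant, a lower bound of $cK$ suffices. Give each source one of $K$ orthonormal columns, and pad with small columns as before. Let the $K$ corresponding coordinates $\mu_i$ be independent standard normal variables. The Bayes risk is $K/2$. As the padding shrinks, the choice $t_i=\mu_i^2$ has average risk tending to $K\,\mathbb E[\mu_1^2/(1+\mu_1^2)]$. This expectation is an absolute constant below $1/2$, by the strict form of Jensen's inequality.

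*Part II.* Let $A$ consist of the first $n$ columns of the identity. Form $\ell=\lfloor K/2\rfloor$ groups of $m=\lfloor n/\ell\rfloor\ge16$ coordinates. On each group, use the two penalties $\operatorname{diag}(M^{-2j})$ and $\operatorname{diag}(M^{2j})$. If $K$ is odd, set $Q_K=0$.

With the parameters $M^{2k-1}$ and $M^{-2k-1}$, the smoother on a group tends to $e_ke_k^T$ as $M\to\infty$. Place an independent random spike in each group. Fewer than $\ell$ coordinates remain unpenalized. For large $M$, each of the finitely many possible signals therefore has $R_*\le2\ell\le K$. By (14), every estimator has average risk at least $(\ell/8)\log m\ge(K/24)\log(n/K)$. □

### C. Statement of the Worst-Case Price

The *minimax regret* of a model is the infimum, over all estimators, of the supremum of the regret over $\mu$.

*Theorem 3 (Price of $K$ Parameters):* Assume (3), with $W=I$ and $K\ge2$. The following hold up to absolute constant factors.

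I) The supremum of the minimax regret over source-wise models with $n\ge K$ columns is
$$\sigma^2K\log(en/K).$$
The same is true when general penalties are allowed.

II) Let $\rho\ge K^2$, and restrict the signals to those with $R_*\le\rho\sigma^2$. The supremum of the minimax regret over source-wise models of all sizes is
$$\sigma^2K\log\rho.$$

*Proof:* The upper bounds follow from (12), and the lower bound in I) is Theorem 2. For II), apply Theorem 2 with $n=\lfloor\rho\rfloor$. Letting $\alpha\to0$ shows that every $\mu\in\mathcal R(A)$ has $R_*\le n\sigma^2$. Moreover, $\log(en/K)\ge\frac12\log\rho$. □

## VI. Selecting the Parameters by $C_p$ and Cross Validation

We now consider a single choice of parameters from a fixed nonempty set $\mathcal A\subseteq(0,\infty)^K$, which may be the whole orthant. For $W=I$ and $A\ne0$, define

$$\mathrm{GCV}(\alpha)=\frac{\|b-H_\alpha b\|^2}{(1-\operatorname{tr}H_\alpha/N)^2},\qquad \nu=\sup_{\alpha\in\mathcal A}\frac{(\operatorname{tr}H_\alpha)^2}{N\operatorname{tr}H_\alpha^2}.$$

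The GCV criterion does not involve $\sigma$. The Cauchy–Schwarz inequality gives $\nu\le n/N$.

*Theorem 4 (Optimality of $C_p$ and GCV):* Assume (3), in either setting. Let $\rho=\inf_{\mathcal A}R/\sigma^2>0$, let $z\ge0$, and put

$$\epsilon=\sqrt{\frac{P(\rho)+z}{\rho}}.$$

With probability at least $1-2e^{-z}$, the following hold.

I) If $\epsilon\le c$, every minimizer $\hat\alpha$ of $C_p$ over $\mathcal A$ satisfies
$$L(\hat\alpha)\le(1+C\epsilon)\inf_{\mathcal A}L.$$

II) If $W=I$ and $\epsilon+\nu\le c$, every minimizer $\hat\alpha$ of GCV over $\mathcal A$ satisfies
$$L(\hat\alpha)\le\big(1+C(\epsilon+\nu)\big)\inf_{\mathcal A}L.$$

*Proof:* Apply Lemma 4 with $J=0$ and $a=\mu$. Then $\|y\|^2=L$, $s^2=R$, and $\xi=\Xi$. Because $P$ is positive and concave, $(P(r)+z)/r$ is nonincreasing in $r$. Thus $1+z\le q(\alpha)\le\epsilon^2R(\alpha)$ on $\mathcal A$, and (9) gives

$$|L-R|+|\Xi|\lesssim\epsilon R\qquad\text{on }\mathcal A. \tag{15}$$

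By (10), $C_p-\|Wv\|^2=(1+O(\epsilon))L$ uniformly on $\mathcal A$. The tolerance in the minimization is $1\lesssim\epsilon^2L$. This proves I).

For II), write $h=\operatorname{tr}H_\alpha$ and $\zeta=\|v\|^2/N-1$. From (10),

$$\mathrm{GCV}-\|v\|^2=\frac{L-2\Xi+2h\zeta-(1+\zeta)h^2/N}{(1-h/N)^2}.$$

Since $\operatorname{tr}H_\alpha^2\le\min\{R,h\}$, we have $h^2/N\le\nu R$ and $h/N\le\nu$. With probability at least $1-e^{-z}$, the chi-square tail bound gives

$$|\zeta|\lesssim\sqrt{(1+z)/N}+(1+z)/N.$$

On this event, $h|\zeta|\lesssim\sqrt{(1+z)R}+1+z\lesssim\epsilon R$. Together with (15), this shows that $\mathrm{GCV}-\|v\|^2=(1+O(\epsilon+\nu))L$ uniformly on $\mathcal A$, and II) follows. □

Consider any sequence of source-wise problems, with $\mathcal A=(0,\infty)^K$, such that

$$\frac{R_*}{\sigma^2K\log2K}\to\infty.$$

Then $P(\rho)/\rho\to0$. Taking $z=\sqrt\rho$ shows that $L(\hat\alpha)/\inf_\alpha L(\alpha)\to1$ in probability for $C_p$. The same holds for GCV if $n/N\to0$. For fixed $K$, the only requirement for $C_p$ is $R_*/\sigma^2\to\infty$, exactly as in the one-parameter theorem of [4].

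## VII. Concluding Remarks

In white Gaussian noise, one regularization parameter can be tuned at a bounded cost, while $K\ge2$ parameters cost order $\sigma^2K\log(en/K)$ in the worst case. The source-wise structure found in [1] has a statistical advantage over general penalties: its tuning cost is controlled by $K$ and the attainable error alone.

Several issues remain open. Our bounds do not determine the order in Theorem 3, part II), when $\rho$ is close to $K$. The matrices that force the logarithm are severely ill conditioned, and particular models may have a smaller price. Finally, the criteria are nonconvex and our guarantees concern their global minimizers. We make no claim that these can be computed efficiently when $K$ is large.

## Appendix A
## Proof of Lemma 2

We use three published facts.

- *Bihomogeneous Bézout bound* [15]. Consider $n$ polynomial equations in $(\alpha,x)\in\mathbb C^k\times\mathbb C^{n-k}$, each of degree at most one in $\alpha$ and at most one in $x$. They have at most $\binom nk$ isolated solutions.
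- *Linear images* [16]. The Zariski closure of a linear image of an irreducible affine variety is irreducible. Neither its dimension nor its degree exceeds that of the original variety.
- *Volume bounds* [17, Ch. 3]. Let $Z$ be an irreducible complex affine variety of dimension $d\ge1$, and let $\omega$ be the volume of the unit ball of $\mathbb C^d$. The $2d$-dimensional volume of $Z$ inside a ball of radius $r$ is at most $(\deg Z)\,\omega r^{2d}$. It is at least $\omega r^{2d}$ if the center belongs to $Z$.

Let $X\subseteq\mathbb C^n$ be the Zariski closure of the points $x(\alpha)=B_\alpha^{-1}f$, where $\alpha\in\mathbb C^K$ and $\det B_\alpha\ne0$. It is irreducible, and its dimension $k\le K$ is the generic rank of the Jacobian of $x(\alpha)$. We claim that

$$\deg X\le\binom nk\le\binom{n+K}K. \tag{16}$$

The second inequality follows from Vandermonde's identity, and the first is clear for $k=0$.

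For $k\ge1$, fix $K-k$ of the parameters so that the Jacobian in the remaining $k$ has rank $k$ somewhere. The restricted map has dense image in $X$. Its fibers are finite and nonempty over a dense Zariski-open subset of $X$. A generic affine subspace $E$ of dimension $n-k$ meets $X$ in exactly $\deg X$ points, all in that subset.

Consider the $n$ equations

$$B_\alpha x=f,\qquad(\alpha,x)\in\mathbb C^k\times E.$$

Their solutions with $\det B_\alpha\ne0$ form a finite set with at least $\deg X$ elements. These solutions are isolated, because $\det B_\alpha\ne0$ is an open condition. The Bézout bound now proves (16).

The closure of $\{(\lambda x,\lambda):x\in X,\ \lambda\in\mathbb C\}$ is the cone over the projective closure of $X$. It has dimension $k+1$ and degree $\deg X$. Let $Z$ be the closure of its image under $(x,\lambda)\mapsto\Gamma x-\lambda a$. Then $Z$ contains all the unit vectors in the lemma. If there are any, its dimension $d$ satisfies $1\le d\le K+1$.

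Take $M$ of these unit vectors at mutual distances at least $\delta$. The open balls of radius $\delta/2$ around them are disjoint and lie in a ball of radius $1+\delta/2$. The volume bounds give

$$M(\delta/2)^{2d}\le(\deg Z)(1+\delta/2)^{2d}.$$

Hence $M\le\binom{n+K}K(3/\delta)^{2K+2}$. A maximal separated set provides the required cover. □

## Appendix B
## Proof of Lemma 3

We use standard Gaussian inequalities [18]. For a fixed matrix $M$ and $u\ge1$, each of the bounds

$$|v^TMv-\operatorname{tr}M|\lesssim\|M\|_F\sqrt u+\|M\|u,\qquad \big|\|Mv\|-\|M\|_F\big|\lesssim\|M\|\sqrt u \tag{17}$$

holds with probability at least $1-2e^{-u}$. In the first bound, $M$ is square.

The entropy integral of the normalized vectors $Ww$ is at most

$$C+C\int_0^1\sqrt{m+(2K+2)\log(3/\delta)}\,d\delta\lesssim\sqrt m.$$

Fix $M$ with $\|M\|\le1$. Dudley's inequality and Gaussian concentration show that, with probability at least $1-2e^{-u}$,

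$$|(Ww)^TMv|\lesssim\|Ww\|\sqrt{m+u}\qquad\text{for all }H\in\mathcal F. \tag{18}$$

We will apply (17) and (18) a bounded number of times per bracket, with $u=Cq$. All these applications hold together with probability at least $1-e^{-z}$.

Let $H$ lie in the bracket with endpoints $H^-,H^+$. Put

$$\Delta=H^+-H^-,\qquad F=H-H^-,\qquad D_0=H^--J,\qquad v'=W^TWv.$$

Since $\operatorname{tr}\Delta\le K\le q$, (17) gives $v^T\Delta v\lesssim q$ and $v'^T\Delta v'\lesssim q$. Moreover, $F^2\preceq F\preceq\Delta$. It follows that

$$\|WF\|_F^2\le K,\qquad 0\le\operatorname{tr}(WFW^T)\le K,\qquad \|WFv\|^2\lesssim q,$$

$$|v'^TFv|\le(v'^T\Delta v')^{1/2}(v^T\Delta v)^{1/2}\lesssim q.$$

Replacing $D$ by $D_0$ in (8), while keeping $w$, thus changes $y$ and $s$ by $O(\sqrt q)$ and changes $\xi$ by $O(q)$. It suffices to prove (9) after this replacement.

The matrix $D_0$ is fixed within the bracket, and $\|D_0\|\le1$. After the replacement,

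$$\xi=(Ww)^TWv+\big[v^TW^TWD_0v-\operatorname{tr}(W^TWD_0)\big],$$

$$\|y\|^2-s^2=2(Ww)^TWD_0v+\big[\|WD_0v\|^2-\|WD_0\|_F^2\big].$$

By (17) and (18), both expressions are $O(s\sqrt q+q)$. This proves the bound on $\xi$. If $s\ge\sqrt q$, divide the second expression by $\|y\|+s$. If $s<\sqrt q$, it shows that $\|y\|\lesssim\sqrt q$. In both cases, $|\|y\|-s|\lesssim\sqrt q$. □

## Appendix C
## Proof of Lemma 4

Lemma 3 gives (9) with $q=K\log(en/K)+z$, after adjusting constants. This settles the general setting.

Assume now the source-wise setting. Fix $\rho\ge2K$, and let $\mathcal T$ be the set of vectors $t$ in (2) whose risk is at most $\rho$. We may assume that $\mathcal T$ is nonempty. Write $H$ for the smoother at $t$, and put $S=I-H$. On $\mathcal T$,

$$\|H\|_F^2+\|S\mu\|^2\le\rho. \tag{19}$$

We first show that (9) holds on $\mathcal T$ with $q=K\log\rho+z$, with probability at least $1-e^{-z}$.

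*Splitting the sources.* Let $G_i=A_iA_i^T$ have positive eigenvalues $g_{ij}$, and let $\tau_i=\sup_{\mathcal T}t_i\in(0,\infty]$. We have

$$H\succeq I-(I+t_iG_i)^{-1}\succeq0.$$

Since $x/(1+x)\ge\frac12\min\{x,1\}$ for $x\ge0$, (19) implies

$$\sum_j\min\{\tau_ig_{ij},1\}^2\le4\rho.$$

Split $G_i=G_i'+G_i''$ spectrally, placing in $G_i'$ the eigenvalues with $\tau_ig_{ij}>1$. Then $\operatorname{rank}G_i'\le4\rho$. If $\tau_i=\infty$, then $G_i''=0$. Otherwise, $\|\tau_iG_i''\|_F\le2\sqrt\rho$.

For finite $\tau_i$, round $t_i$ down to a multiple $\bar t_i$ of $\tau_i/\rho^3$, and put $\Lambda_i=\tau_iG_i''/\rho^3$. For infinite $\tau_i$, put $\bar t_i=0$ and $\Lambda_i=0$. The rounding error has the form

$$\Lambda=\sum_i(t_i-\bar t_i)G_i''=\sum_i\theta_i\Lambda_i,\qquad0\le\theta_i\le1,$$

where

$$\sum_i\|\Lambda_i\|_F\le2K\rho^{-5/2}\le1/\rho. \tag{20}$$

*A simple approximating family.* Define

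$$V=I+\sum_i\bar t_iG_i'',\qquad\tilde S=\Big(V+\sum_it_iG_i'\Big)^{-1},\qquad\tilde H=I-\tilde S.$$

Then $0\preceq\tilde H\preceq H$. Factor $G_i'=A_i'A_i'^T$, where $A_i'$ has $\lfloor4\rho\rfloor$ columns, some possibly zero. For a fixed $\bar t$,

$$\tilde H=I-V^{-1}+V^{-1/2}\hat HV^{-1/2},$$

where $\hat H$ is the smoother (2) for the blocks $V^{-1/2}A_i'$. That model has at most $4K\rho$ columns.

The map $\hat H\mapsto\tilde H$ sends brackets into brackets without increasing their width. Also, every affine function of $\tilde H\mu$ has the form treated in Lemma 2. There are at most $(1+\rho^3)^K$ values of $\bar t$. Lemmas 1 and 2 therefore show that the set of all $\tilde H$ is $m$-simple with $m\lesssim K\log\rho$.

Apply Lemma 3 to this set twice: once with the given $\mu,a,J$, and once with all three equal to zero. Apply (17) to each $\Lambda_i$, and use (20). After adjusting constants, the following hold for all $t\in\mathcal T$ with probability at least $1-e^{-z}$. The matrix $\tilde H$ satisfies (9), and

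$$\|\tilde Hv\|\lesssim\sqrt{\rho q},\qquad\|\Lambda v\|\lesssim\frac{\sqrt q}\rho,\qquad|v^T\Lambda v-\operatorname{tr}\Lambda|\lesssim\frac q\rho. \tag{21}$$

*The approximation error.* The resolvent identity gives

$$\Theta=H-\tilde H=\tilde S\Lambda S=S\Lambda\tilde S.$$

By (19) and (20), $\|\Theta\|_F\le1$ and $\|\Theta\mu\|\le\|\Lambda\|\,\|S\mu\|\le1$. The size of $\mu$ enters only through the bias $S\mu$.

Let $r=\tilde Sv=v-\tilde Hv$. From (20) and (21), $\|\Lambda r\|\lesssim\sqrt{q/\rho}$. Hence

$$\|\Theta v\|=\|S\Lambda r\|\lesssim\sqrt{q/\rho},\qquad|v^T\Theta\mu|=|(\Lambda r)^TS\mu|\lesssim\sqrt q.$$

For the quadratic term, use $Sv=r-\Theta v$ to obtain

$$v^T\Theta v=v^T\Lambda v-(\tilde Hv)^T(\Lambda v+\Lambda r)-(\Lambda r)^T\Theta v=\operatorname{tr}\Lambda+O(q).$$

On the other hand,

$$\operatorname{tr}\Theta=\operatorname{tr}\Lambda-\operatorname{tr}(\tilde H\Lambda)-\operatorname{tr}(\tilde S\Lambda H)=\operatorname{tr}\Lambda+O(1),$$

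because $\|\tilde H\|_F\le\|H\|_F\le\sqrt\rho$.

Passing from $\tilde H$ to $H$ therefore changes $y$ by $O(\sqrt q)$, changes $s$ by $O(1)$, and changes $\xi$ by $O(q)$. This proves (9) on $\mathcal T$.

*All risk levels.* Apply this result with $\rho_j=2^jK$ and with $z+j+1$ in place of $z$, for $j=1,2,\dots$. Also apply the general bound with $z+1$ in place of $z$. The failure probabilities sum to less than $e^{-z}$.

For a given $\alpha$, take the least $j\ge1$ with $R(\alpha)\le\rho_j$. Then $\rho_j\le2(K+R(\alpha))$, so

$$K\log\rho_j+j+1\lesssim K\log\big(e(K+R(\alpha))\big).$$

Both versions of (9) hold at $\alpha$, and the smaller one gives $q=P(R(\alpha))+z$. □

## References

[1] A. H. Sayed and S. Chandrasekaran, "Parameter estimation with multiple sources and levels of uncertainties," *IEEE Trans. Signal Processing*, vol. 48, 2000.

[2] C. L. Mallows, "Some comments on $C_p$," *Technometrics*, vol. 15, 1973.

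[3] G. H. Golub, M. Heath, and G. Wahba, "Generalized cross-validation as a method for choosing a good ridge parameter," *Technometrics*, vol. 21, 1979.

[4] K.-C. Li, "Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing," *Ann. Statist.*, vol. 14, 1986.

[5] A. Kneip, "Ordered linear smoothers," *Ann. Statist.*, vol. 22, 1994.

[6] P. C. Bellec and D. Yang, "The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers," arXiv:1905.12517, 2019.

[7] C. Gu and G. Wahba, "Minimizing GCV/GML scores with multiple smoothing parameters via the Newton method," *SIAM J. Sci. Statist. Comput.*, vol. 12, 1991.

[8] S. N. Wood, "Modelling and smoothing parameter estimation with multiple quadratic penalties," *J. Roy. Statist. Soc. B*, vol. 62, 2000.

[9] P. C. Bellec, "Optimal bounds for aggregation of affine estimators," *Ann. Statist.*, vol. 46, 2018.

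[10] M. Solnon, S. Arlot, and F. Bach, "Multi-task regression using minimal penalties," *J. Mach. Learn. Res.*, vol. 13, 2012.

[11] J. Feng and N. Simon, "An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression," arXiv:1903.12297, 2019.

[12] J.-Y. Audibert, "Progressive mixture rules are deviation suboptimal," in *Advances in Neural Information Processing Systems*, vol. 20, 2007.

[13] D. Dai, P. Rigollet, and T. Zhang, "Deviation optimal learning using greedy $Q$-aggregation," *Ann. Statist.*, vol. 40, 2012.

[14] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Berlin, Germany: Springer, 2004.

[15] A. Morgan and A. Sommese, "A homotopy for solving general polynomial systems that respects $m$-homogeneous structures," *Appl. Math. Comput.*, vol. 24, 1987.

[16] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoret. Comput. Sci.*, vol. 24, 1983.

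[17] E. M. Chirka, *Complex Analytic Sets*. Dordrecht, The Netherlands: Kluwer, 1989.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.

[19] D. P. Foster and E. I. George, "The risk inflation criterion for multiple regression," *Ann. Statist.*, vol. 22, 1994.
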